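# Relational capacity of hetero-associative neural networks: sharp one-step bounds for Rademacher archetypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi study how a Three-Directional Associative Memory (TAM) with $K$ archetypes per layer learns $K$ triplets. A multiplication table on the same archetypes has $K^2$ entries. We ask how many entries any learning rule can make such a network recall. We consider $L$ layers, with pairwise couplings between layers and none within them. A tuple is recalled if each layer, cued by the others, reaches one-step magnetization $m$.

For Rademacher archetypes and layers of $N\ge 16Lm^{-2}\ln K$ neurons we prove that, with high probability, no choice of couplings recalls more than $C_LK^{\lfloor L/2\rfloor}m^{-2\lceil L/2\rceil}$ tuples. Hebbian couplings match this bound up to a factor depending on $L$ when the layers are equal, the load is small, $N\gg m^{-2}\ln K$, and $m\ge K^{-1/2}$ is bounded away from $1$.

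For three layers and arbitrary archetypes with vanishing mutual overlaps, we prove the bound $K^{1+\log_2(1/m)+o(1)}$ at fixed $m>1/2$, while some orthogonal archetypes reach $(K-1)(K-2)$ at $m=1/2$. With designed, strongly correlated archetypes, both Hebbian protocols stabilize a full addition table from polynomially many noisy examples of $O_L(K)$ of its entries.

## 1 Introduction

A Hopfield network restores a pattern from a corrupted copy of it [1]. A hetero-associative network returns a different pattern, which has been bound to the cue during training. Kosko's Bidirectional Associative Memory (BAM) binds pairs [2], multidirectional memories bind longer tuples [3], and the statistical mechanics of the three-layer case, the TAM, was developed in [4].

Alessandrelli et al. [5] equip the TAM with supervised and unsupervised Hebbian protocols and compute its thresholds for learning on Rademacher datasets (see also [6]). They motivate the third layer by higher-order relational structure, which a BAM cannot process. Their calculations concern $K$ triplets that share no archetype, so that one layer already identifies the whole triplet. In a ternary relation such as $c=a+b$, every archetype belongs to many triplets and two layers are needed to identify the third. There is thus room, in principle, to raise the number of triplets from $K$ to $K^2$.

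Recent extensions of these networks add dreaming [7] or exponential interactions [8]. The latter work mentions states whose layers carry different pattern indices and leaves them aside. The optimal capacities of Cover and Gardner [9, 10], and their recent counterparts for linear memories [11, 12], concern independent associations. They do not settle the present question: when archetypes are shared, a neuron has only $K$ random bits to reproduce, however many tuples there are.

The closest obstruction that we know is the parity argument of Minsky and Papert [13]. If all $2^K$ sign patterns occurred among the neurons, that argument would make the exactly stable triplets a properly edge-coloured graph without rainbow cycles. Such a graph has $O(K\log K\log\log K)$ edges [14]. This reasoning needs exponentially many neurons and allows no errors.

The main contribution of this paper is the order of the relational capacity for Rademacher archetypes, optimized over all couplings, under the one-step criterion that [5] uses for its learning thresholds. In the range of parameters of Theorems 1 and 2 it is

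$$
\Theta_L\big(K^{\lfloor L/2\rfloor}\,m^{-2\lceil L/2\rceil}\big).
$$

At fixed $m$, no learning rule improves the $K$ triplets of [5] by more than a constant factor. Likewise, $L$ layers gain only a constant factor over $\lfloor L/2\rfloor$ disconnected BAMs. We then examine which archetypes escape the bound. Nearly orthogonal ones can support order $K^2$ triplets at $m=1/2$, but at no larger fixed magnetization. Strongly correlated ones can support a full table without errors, and the protocols of [5] can learn it.

The main proof keeps a small random fraction of the archetypes in all layers but one. Unless the relation contains a strong pairwise association, this sample still cues half of the remaining layer, and it has too few degrees of freedom to do so. The idea of sampling comes from the lower bound of Katz and Trevisan for locally decodable codes [15]. We combine it with a Vapnik–Chervonenkis estimate that is uniform over relations and with an induction on the number of layers.

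Section 2 defines the model. Section 3 states the bounds, Section 4 gives the two constructions with designed archetypes, and Section 5 lists open questions. The proofs are completed in the appendices.

## 2 Relations in Multi-Directional Associative Memories

Consider $L\ge2$ layers $\boldsymbol\sigma^\ell\in\{-1,+1\}^{N_\ell}$ and put $N=\min_\ell N_\ell$. Layer $\ell$ has $K\ge2$ archetypes $\boldsymbol\xi^{\ell,\mu}\in\{-1,+1\}^{N_\ell}$, with $\mu\in[K]=\{1,\dots,K\}$. The archetypes are *Rademacher* if all their entries are independent uniform signs. The post-synaptic fields are

$$
h_i^\ell=\vartheta_i^\ell+\sum_{k\ne\ell}\sum_{j=1}^{N_k}J_{ij}^{\ell k}\sigma_j^k .
$$

The TAM is the case $L=3$. Our upper bounds allow arbitrary real $J$ and $\vartheta$, and our constructions use symmetric couplings.

A tuple $x\in[K]^L$ selects one archetype per layer, and a *relation* is a set of tuples. An archetype is presented through a *cue*, a random configuration of its layer drawn from a law attached to that archetype. Cues in different layers are drawn independently. The cue may be the archetype itself, which we call an exact cue, or a fresh noisy example of it.

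**Definition 1.** Let $\beta\in(0,\infty]$. Set each layer $k\ne\ell$ to a cue for $\boldsymbol\xi^{k,x_k}$ and define

$$
m_\ell(x)=\frac1{N_\ell}\sum_{i=1}^{N_\ell}\xi_i^{\ell,x_\ell}\;\mathbb E_{\rm cue}\tanh(\beta h_i^\ell).
$$

At $\beta=\infty$ we read $\tanh(\beta h)$ as $\operatorname{sgn}h$, with $\operatorname{sgn}0=0$. For $0<m\le1$, the *recalled relation* is

$$
\mathcal R_m=\{x\in[K]^L:\ m_\ell(x)\ge m\text{ for every }\ell\}.
$$

A tuple is *stable* if $\sigma_i^\ell h_i^\ell>0$ for all $i,\ell$ when every layer equals its archetype.

The quantity $m_\ell(x)$ is the one-step Mattis magnetization. As there are no couplings within a layer, it is also the equilibrium magnetization of layer $\ell$ when the other layers are clamped. The learning thresholds of [5] correspond to exact cues, $\beta=\infty$ and $m=\operatorname{erf}(1/\sqrt2)\approx0.68$. With exact cues and $\beta=\infty$, the stable tuples form $\mathcal R_1$.

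We also need the two protocols of [5], written for a general training list $\mathcal T$ of tuples, with repetitions allowed. Each item $x$ of the list supplies $M$ examples. Their entries $\Xi_i^{\ell,x,\alpha}$ equal $\xi_i^{\ell,x_\ell}$ with probability $(1+r)/2$ and are reversed otherwise, all independently. The couplings are

$$
J_{ij}^{\ell k,\rm sup}=\frac{g_{\ell k}}{M^2r^2}\sum_{x\in\mathcal T}\sum_{\alpha,\alpha'=1}^M\Xi_i^{\ell,x,\alpha}\Xi_j^{k,x,\alpha'},
\qquad
J_{ij}^{\ell k,\rm unsup}=\frac{g_{\ell k}}{Mr^2}\sum_{x\in\mathcal T}\sum_{\alpha=1}^M\Xi_i^{\ell,x,\alpha}\Xi_j^{k,x,\alpha}. \tag{1}
$$

The positive normalizations of [5] are absorbed into the real strengths $g_{\ell k}=g_{k\ell}$. At $r=1$ both expressions reduce to the Hebbian matrix of $\mathcal T$.

## 3 Theoretical Findings

### 3.1 Rademacher setting

**Theorem 1.** *For every $L\ge2$ there is a constant $C_L$ with the following property. Let the archetypes be Rademacher, let $0<m\le1$, and let $N\ge16Lm^{-2}\ln K$. With probability at least $1-2L\exp(-m^2N/16)$,*

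$$
|\mathcal R_m|\le C_L\,K^{\lfloor L/2\rfloor}\,m^{-2\lceil L/2\rceil}
$$

*simultaneously for all couplings, external fields, temperatures and cue laws.*

For the TAM the bound is $C_3Km^{-4}$. Both the relation and the couplings may be chosen after seeing the archetypes. A larger relation therefore cannot be learned at magnetization $m$ with any number of examples, with or without a teacher.

The proof passes through a combinatorial property. For $Q\subseteq[K]^L$, let $\pi_\ell Q$ be the set of its $\ell$-th entries.

**Definition 2.** Let $\lambda\ge1$. A relation $R\subseteq[K]^L$ is *$\lambda$-balanced* if

$$
|\pi_\ell Q|\le\lambda\max_{k\ne\ell}|\pi_kQ|
$$

for every nonempty $Q\subseteq R$ and every $\ell$. For $L=1$ the empty maximum is $1$.

**Lemma 3.1.** *Under the assumptions and with the probability of Theorem 1, all the relations $\mathcal R_m$ are $\lambda$-balanced with $\lambda=4C_0^2Lm^{-2}$. Here $C_0\ge1$ is an absolute constant.*

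**Lemma 3.2.** *Let $L\ge2$ and let $R\subseteq[K]^L$ be $\lambda$-balanced. Let $\Delta_s$ be the largest number of tuples of $R$ that have prescribed entries in $s+1$ prescribed layers. Then*

$$
|R|\le LK\sum_{s=1}^{L-1}\binom{L-1}{s}(2L\lambda)^s\Delta_s. \tag{2}
$$

Both lemmas are proved in Appendix A. Since $\Delta_s\le\Delta_1$, they have a structural consequence. For fixed $L$ and $m$, every nonempty $R\subseteq\mathcal R_m$ contains two archetypes that occur together in a fraction $\Omega(1/K)$ of its tuples. In a multiplication table this fraction is $1/K^2$ for every pair.

*Proof of Theorem 1.* Put $G_L=K^{\lfloor L/2\rfloor}\lambda^{\lceil L/2\rceil}$. We show by induction on $L$ that a $\lambda$-balanced relation has at most $c_LG_L$ tuples, where

$$
c_0=c_1=1,\qquad c_L=L\sum_{s=1}^{L-1}\binom{L-1}{s}(2L)^sc_{L-1-s}.
$$

If $\lambda>K$, then $K^L\le G_L$ and there is nothing to prove, so let $\lambda\le K$. The cases $L=0,1$ are immediate.

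For $L\ge2$, prescribing $s+1$ entries leaves a relation on $L-1-s$ layers. It is again $\lambda$-balanced, because the prescribed layers have projections of size one. Hence $\Delta_s\le c_{L-1-s}G_{L-1-s}$. For $s\ge1$,

$$
K\lambda^sG_{L-1-s}=\lambda^L(K/\lambda)^{1+\lfloor(L-1-s)/2\rfloor}\le\lambda^L(K/\lambda)^{\lfloor L/2\rfloor}=G_L,
$$

so (2) completes the induction. Lemma 3.1 now gives the theorem with $C_L=c_L(4C_0^2L)^{\lceil L/2\rceil}$. ∎

### 3.2 Optimality of Hebbian couplings

Both exponents in Theorem 1 are attained, including at extensive load $K=\gamma N$ with $\gamma$ small.

**Theorem 2.** *Let the archetypes be Rademacher and let every layer have $N$ neurons. Assume*

$$
0<t\le\tfrac1{40},\qquad K\le t^2N/4,\qquad K^{-1/2}\le m\le1-3t.
$$

*There are Hebbian couplings such that, with $\vartheta=0$, $\beta=\infty$ and exact cues,*

$$
|\mathcal R_m|\ge8^{-L}K^{\lfloor L/2\rfloor}m^{-2\lceil L/2\rceil}
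$$

*with probability at least $1-2LK^L\exp(-t^2m^2N/8)$.*

The construction, given in Appendix B.1, splits the layers into disconnected pairs, with one triple if $L$ is odd. It also merges the archetypes into blocks of order $m^{-2}$. For $L=3$ and $m>1/2$ it is the usual Hebbian TAM of [4, 5].

**Remark 1.** Theorem 1 does not count all fixed points that overlap with a tuple, because in such a state one layer can carry the labels of the others. For instance, the familiar three-pattern mixtures [16] have overlap close to $1/2$ with any three prescribed archetypes.

The theorem does cover states close to the archetypes when the couplings are bounded. Suppose that the layers have equal sizes, that $\|J^{\ell k}\|_{\rm op}\le\kappa$, and that $\beta<\infty$. A layer with overlap at least $1-\varepsilon$ lies within Euclidean distance $\sqrt{2\varepsilon N}$ of its archetype. By Cauchy–Schwarz, replacing such layers by exact cues changes each one-step magnetization by at most $(L-1)\beta\kappa\sqrt{2\varepsilon}$.

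### 3.3 Nearly orthogonal setting

The next bound uses no randomness. It applies to any TAM whose archetypes have small overlaps within each layer.

**Theorem 3.** *Let $L=3$, $\delta>0$ and $\frac12+\delta\le m\le1$. Suppose that*

$$
\frac1{N_\ell}\,\boldsymbol\xi^{\ell,\mu}\cdot\boldsymbol\xi^{\ell,\mu'}\le\frac{\delta^2}{16}\qquad\text{for all }\ell\text{ and all }\mu\ne\mu'.
$$

*Then, for all couplings, external fields, temperatures and cue laws,*

$$
|\mathcal R_m|\le400\,\delta^{-2}K^{\nu},\qquad \nu=1+\log_2\frac1{m-\delta}.
$$

The proof is in Appendix A.4. If the overlaps vanish as $K\to\infty$, letting $\delta\to0$ slowly gives $K^{1+\log_2(1/m)+o(1)}$ for each fixed $m>1/2$. At the criterion of [5] this exponent is below $1.56$. It equals $1$ at $m=1$ and tends to $2$ as $m\downarrow1/2$.

## 4 Applications

### 4.1 A group table at magnetization one half

The value $1/2$ in Theorem 3 is the exact threshold for recalling order $K^2$ triplets with orthogonal archetypes.

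**Proposition 1.** *Let $K=N_1=N_2=N_3=2^d$. There are archetypes, orthogonal within each layer, and a TAM with a uniform external field, such that $|\mathcal R_{1/2}|\ge(K-1)(K-2)$ at $\beta=\infty$ with exact cues.*

*Proof.* Index neurons and archetypes by $\mathbb F_2^d$ and put $\xi_i^{\ell,a}=(-1)^{a\cdot i}$. Take $J^{\ell k}=-I$ and $\vartheta_i^\ell=-1$. For signs $\sigma,\tau$,

$$
\operatorname{sgn}(-\sigma-\tau-1)=\tfrac12(\sigma\tau-\sigma-\tau-1).
$$

The cues $a,b$ therefore produce $\frac12(\boldsymbol\xi^{a+b}-\boldsymbol\xi^a-\boldsymbol\xi^b-\boldsymbol\xi^0)$ on the remaining layer. If $a$ and $b$ are distinct and nonzero, its overlap with $\boldsymbol\xi^{a+b}$ is $1/2$. The same computation applies to each layer of the triplet $(a,b,a+b)$. ∎

This code uses binding by componentwise products, as in hyperdimensional computing [17]. It shows that orthogonality cannot replace randomness in Theorem 1.

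### 4.2 Learning addition from examples

With correlated archetypes a full table can be exactly stable. The protocols (1) can moreover infer it from a small part of its entries.

**Theorem 4.** *Let $L\ge3$, $q=L-1$, $K\ge2$, $0<r\le1$ and $0<\varepsilon<1$. Use the labels $0,\dots,K-1$ in the first $q$ layers and $0,\dots,q(K-1)$ in the last. Set $\vartheta=0$, $g_{kL}=1$ and $g_{kk'}=-1$ for distinct $k,k'\le q$. There exist*

- *archetypes, distinct within each layer, on $n\le12q^2K^2$ neurons in total, and*
- *a list $\mathcal T$ of at most $5q^3K^2$ solutions of $x_L=x_1+\dots+x_q$, at most $q^2K$ of them distinct,*

*with the following property. If $M\ge320\,q^3K^2r^{-4}\ln(n^2/\varepsilon)$, then under either protocol, with probability at least $1-\varepsilon$, the stable tuples are exactly the $K^{L-1}$ solutions of $x_L=x_1+\dots+x_q$.*

For the TAM, examples of at most $4K$ different sums yield all $K^2$ sums. The proof, in Appendix B.2, makes the learned couplings imitate the energy $(x_1+\dots+x_q-x_L)^2$. This quadratic is a standard extremal example, used by Strassen [18] and in the Boolean case by Spink [19]. The point here is that the rules (1) produce the required fields without external biases. The archetypes have mutual overlaps $1-O(1/K)$, so the content of the theorem lies in exact stability.

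## 5 Conclusions and Future Outlooks

For Rademacher archetypes and a fixed one-step magnetization, the number of triplets handled in [5] is optimal up to a constant factor among all pairwise inter-layer couplings. Each further power of $K$ requires two further layers. To hold a full table at the accuracy required in [5], a large TAM needs archetypes whose mutual overlaps do not all vanish. For one such family the original Hebbian protocols suffice.

Several questions remain open. We have not optimized $C_L$, and we do not know whether the exponent of Theorem 3 is attained for $1/2<m<1$. Our bounds do not cover couplings within layers, hidden units, or several steps of unclamped dynamics. It would also be interesting to find the exponent that replaces $\lfloor L/2\rfloor$ when a coupling may join three or more layers.

## Appendix A. Proofs of the Upper Bounds

We use two standard results.

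**(VC)** There is an absolute constant $C_0\ge1$ with the following property [20]. If $\mathcal G\subseteq\{-1,+1\}^n$ has VC dimension at most $v$, and $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, then

$$
\mathbb E\max_{f\in\mathcal G}\frac1n\sum_{j=1}^n\epsilon_jf_j\le C_0\sqrt{v/n}.
$$

The sign patterns of a $v$-dimensional space of real functions have VC dimension at most $v$.

**(BD)** Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. For $a>0$, each of the events $\Phi\ge\mathbb E\Phi+a$ and $\Phi\le\mathbb E\Phi-a$ has probability at most $\exp(-2a^2/(nc^2))$ [21].

### A.1 Reduction to threshold functions

Let $\mathcal F_\ell$ be the finite set of functions on $[K]^L$ of the form

$$
f(x)=\operatorname{sgn}\sum_{k\ne\ell}u_k(x_k),
$$

where the $u_k$ are real functions on $[K]$ and the sum never vanishes. This set does not depend on the archetypes.

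**Lemma A.1.** *For every neuron $i$ of layer $\ell$, the function $x\mapsto\mathbb E_{\rm cue}\tanh(\beta h_i^\ell)$ is a convex combination of members of $\mathcal F_\ell$.*

*Proof.* Draw independently one cue $\boldsymbol\zeta^{k,\mu}$ for every archetype, and put $u_k(\mu)=\sum_jJ_{ij}^{\ell k}\zeta_j^{k,\mu}$. For $\beta<\infty$, let $Z$ be an independent variable with distribution function $(1+\tanh\beta z)/2$. For $\beta=\infty$, let $Z=\pm z_0$ with equal probabilities, where $z_0>0$ is smaller than every nonzero value of $|h_i^\ell|$.

In both cases $\mathbb E_Z\operatorname{sgn}(h_i^\ell-Z)=\tanh(\beta h_i^\ell)$. Absorbing $\vartheta_i^\ell-Z$ into one of the $u_k$ shows that $x\mapsto\operatorname{sgn}(h_i^\ell-Z)$ belongs to $\mathcal F_\ell$ almost surely. Its expectation is the required function. ∎

### A.2 Proof of Lemma 3.1

Call a pair $(\ell,Q)$ *wide* if $Q\subseteq[K]^L$ is nonempty, its tuples have distinct $\ell$-th entries, and $|Q|>\lambda\max_{k\ne\ell}|\pi_kQ|$. Fix a wide pair, put $n=|Q|$, and define

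$$
\Phi_{\ell,Q}=\frac1{N_\ell}\sum_{i=1}^{N_\ell}\ \max_{f\in\mathcal F_\ell}\ \frac1n\sum_{x\in Q}\xi_i^{\ell,x_\ell}f(x).
$$

The $nN_\ell$ signs in this expression are independent, since the $\ell$-th entries are distinct. The restrictions to $Q$ of the functions $\sum_{k\ne\ell}u_k(x_k)$ form a space of dimension at most $\sum_{k\ne\ell}|\pi_kQ|\le Ln/\lambda$. By (VC),

$$
\mathbb E\Phi_{\ell,Q}\le C_0\sqrt{L/\lambda}=m/2.
$$

Changing one sign changes $\Phi_{\ell,Q}$ by at most $2/(nN_\ell)$. By (BD),

$$
\mathbb P(\Phi_{\ell,Q}\ge m)\le\exp(-m^2nN/8).
$$

There are at most $LK^{Ln}$ wide pairs with $|Q|=n$, and $2\le K^L\le\exp(m^2N/16)$. The probability that some wide pair has $\Phi_{\ell,Q}\ge m$ is therefore at most

$$
L\sum_{n\ge1}\exp(-m^2nN/16)\le2L\exp(-m^2N/16).
$$

This exceptional event depends only on the archetypes.

Now suppose that $\mathcal R_m$ fails to be $\lambda$-balanced for some couplings, fields, temperature and cue laws. Take a subset that violates Definition 2 in layer $\ell$, and keep one of its tuples for each value of the $\ell$-th entry. This gives a wide pair $(\ell,Q)$ with $Q\subseteq\mathcal R_m$. By Lemma A.1,

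$$
\Phi_{\ell,Q}\ge\frac1{|Q|}\sum_{x\in Q}m_\ell(x)\ge m,
$$

so the exceptional event occurs. ∎

### A.3 Proof of Lemma 3.2

Put $p=1/(2L\lambda)$ and $D=|R|/(LK)$. Suppose that (2) fails, that is,

$$
D>\sum_{s=1}^{L-1}\binom{L-1}{s}p^{-s}\Delta_s. \tag{3}
$$

As long as some archetype lies in at least one but fewer than $D$ tuples, delete all the tuples containing it. There are at most $LK$ such steps, so fewer than $LKD=|R|$ tuples are deleted. In the nonempty remainder $R'$, every archetype that occurs does so at least $D$ times. Reorder the layers so that $n=|\pi_LR'|$ is the largest projection size.

For each $k<L$, form $A_k$ by keeping each element of $\pi_kR'$ independently with probability $p$. Let

$$
Q=\{x\in R':\ x_k\in A_k\text{ for all }k<L\}.
$$

Fix $c\in\pi_LR'$. Let $d\ge D$ be the number of tuples of $R'$ ending in $c$, and let $Y$ count those that belong to $Q$. Then $\mathbb EY=p^{L-1}d$.

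Two such tuples that agree in exactly $s$ of the first $L-1$ layers both belong to $Q$ with probability $p^{2(L-1)-s}$. For $s\ge1$, each tuple has at most $\binom{L-1}{s}\Delta_s$ such partners, counting itself when $s=L-1$. By (3),

$$
\mathbb EY^2\le p^{2(L-1)}d\left(d+\sum_{s=1}^{L-1}\binom{L-1}{s}p^{-s}\Delta_s\right)\le2(\mathbb EY)^2.
$$

Cauchy–Schwarz gives $\mathbb P(Y>0)\ge1/2$, and so $\mathbb E|\pi_LQ|\ge n/2$.

On the other hand, balance gives $|\pi_LQ|\le\lambda\sum_{k<L}|A_k|$ for every outcome. Hence $\mathbb E|\pi_LQ|\le\lambda(L-1)pn<n/2$, a contradiction. ∎

### A.4 Proof of Theorem 3

We pass to a subgraph of maximal normalized density, a standard device in extremal graph theory (see [22]). We then cut a circle at random, as in [23].

Put $\varepsilon=\delta^2/16$. The assumptions give $\delta\le1/2$, $\varepsilon\le1/64$ and $1<\nu\le2$.

*Step 1: two entries leave at most four choices for the third.* Suppose that $j$ triplets of $\mathcal R_m$ agree outside layer $\ell$. They produce the same mean output in layer $\ell$, a vector with entries in $[-1,1]$. Pairing it with the sum of the $j$ target archetypes gives $jm\le\sqrt{j+\varepsilon j^2}$. Thus $j\le1/(m^2-\varepsilon)<5$.

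*Step 2: a dense subgraph.* Form a bipartite multigraph on the $2K$ archetypes of the first two layers, with an edge $ab$ of colour $c$ for each $(a,b,c)\in\mathcal R_m$. By Step 1, edges have multiplicity at most four, and each colour appears at most four times at any vertex.

Write $e(U)$ for the number of edges inside a vertex set $U$. Choose a nonempty $U$ maximizing $e(U)/|U|^\nu$, and put $v=|U|$ and $e=e(U)$. If the theorem fails, then $e/v^\nu\ge|\mathcal R_m|/(2K)^\nu>100\delta^{-2}$. Also $e\le4(v/2)^2=v^2$. Therefore

$$
\frac1v\le\frac ve<\frac{\delta^2}{100}. \tag{4}
$$

From now on, sums over edges and all degrees refer to the subgraph on $U$.

*Step 3: approximating a threshold by a difference.* Let $f(a,b)=\operatorname{sgn}(u_1(a)+u_2(b))$ belong to $\mathcal F_3$. Sort $U$ by the values $u_1(a)$ and $-u_2(b)$, and give the $j$-th vertex the position $z=-1+(2j-1)/v$. Then $f(a,b)=\operatorname{sgn}(z_a-z_b)$.

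The positions are equally spaced on the circle $\mathbb R/2\mathbb Z$. Writing $\operatorname{dist}$ for the distance on this circle,

$$
|f(a,b)-(z_a-z_b)|=\big|1-|z_a-z_b|\big|=1-\operatorname{dist}(z_a,z_b).
$$

The right side is the probability that $a$ and $b$ fall on the same side when the circle is cut into two half-circles uniformly at random. Almost surely each half contains at most $(v+1)/2$ vertices. By the maximality of $U$, it contains at most $e\,((v+1)/2v)^\nu$ edges. Since $2^{1-\nu}=m-\delta$,

$$
\frac1e\sum_{\rm edges}|f(a,b)-(z_a-z_b)|\le2^{1-\nu}\Big(1+\frac1v\Big)^2\le m-\delta+\frac3v. \tag{5}
$$

*Step 4: the difference carries little signal.* For $w\in U$, let $S_i(w)$ be the sum of $\xi_i^{3,c}$ over the edges at $w$, where $c$ is the colour of the edge. As $|z_w|\le1$, inequality (5) gives

$$
\frac1e\sum_{\rm edges}\xi_i^{3,c}f(a,b)\le m-\delta+\frac3v+\frac1e\sum_{w\in U}|S_i(w)|. \tag{6}
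$$

The right side does not depend on $f$. By Lemma A.1, the inequality also holds with $f$ replaced by the mean output of neuron $i$.

If $w$ has degree $d_w$, Step 1 and the bound on overlaps give $N_3^{-1}\sum_iS_i(w)^2\le4d_w+\varepsilon d_w^2$. Hence

$$
\frac1{N_3}\sum_i|S_i(w)|\le2\sqrt{d_w}+\sqrt\varepsilon\,d_w.
$$

Moreover $\sum_wd_w=2e$ and $\sum_w\sqrt{d_w}\le\sqrt{2ev}$. Averaging (6) over $i$ and using (4), we obtain

$$
m\le m-\delta+\frac3v+2\sqrt{\frac{2v}{e}}+2\sqrt\varepsilon<m-\delta+0.03\,\delta+0.29\,\delta+0.5\,\delta<m,
$$

a contradiction. ∎

## Appendix B. Evaluation of the Post-synaptic Fields

### B.1 Proof of Theorem 2

Let $s=\max\{1,\lfloor1/(4m^2)\rfloor\}$, so that $1/(8m^2)\le s\le m^{-2}\le K$. Choose $\lfloor K/s\rfloor$ disjoint blocks $B\subseteq[K]$ of size $s$, and put $S_i^{\ell,B}=\sum_{\mu\in B}\xi_i^{\ell,\mu}$. Split the layers into $\lfloor L/2\rfloor$ groups, all of size two except for one of size three when $L$ is odd. Within a group set

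$$
J_{ij}^{\ell k}=\frac1N\sum_BS_i^{\ell,B}S_j^{k,B},
$$

and set the couplings between groups to zero.

Let $\mathcal T$ consist of the tuples whose entries, within each group, belong to a common block. The couplings above are the Hebbian matrices of $\mathcal T$ for suitable $g_{\ell k}\ge0$. Furthermore

$$
|\mathcal T|=\lfloor K/s\rfloor^{\lfloor L/2\rfloor}s^L\ge(K/2)^{\lfloor L/2\rfloor}s^{\lceil L/2\rceil}\ge8^{-L}K^{\lfloor L/2\rfloor}m^{-2\lceil L/2\rceil}.
$$

It remains to show that $\mathcal T\subseteq\mathcal R_m$ with the stated probability.

For each archetype, define the cross-talk vector $w^{k,\mu}$ by

$$
w_B^{k,\mu}=\frac1N\sum_{\mu'\in B\setminus\{\mu\}}\boldsymbol\xi^{k,\mu'}\cdot\boldsymbol\xi^{k,\mu}.
$$

Its coordinates are independent, and each is $N^{-1}$ times a sum of at most $sN$ independent uniform signs. Each is thus sub-Gaussian with variance proxy $s/N$, so $\mathbb E\exp(Nw_B^2/(4s))\le\sqrt2$. By Markov's inequality and $K\le t^2N/4$,

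$$
\mathbb P(\|w^{k,\mu}\|_2>t)\le2^{K/(2s)}\exp\Big(-\frac{Nt^2}{4s}\Big)\le\exp\Big(-\frac{Nt^2}{8s}\Big). \tag{7}
$$

Fix $x\in\mathcal T$ and a layer $\ell$, and let $B_0$ be the block containing $x_\ell$. Let $\bar w$ be the average of $w^{k,x_k}$ over the other layers $k$ of the group. Up to a positive factor, the field on neuron $i$ is $S_i+X_i$, where

$$
S_i=S_i^{\ell,B_0},\qquad X_i=\sum_B\bar w_BS_i^{\ell,B}.
$$

Condition on the archetypes of the other layers, and assume $\|\bar w\|_2\le t$. The neurons of layer $\ell$ are then independent, and $\mathbb EX_i^2\le st^2$. The field is invariant under permutations of the archetypes of $B_0$ in layer $\ell$. Together with $S\operatorname{sgn}(S+X)\ge|S|-2|X|$, this yields

$$
\mathbb E\big[\xi_i^{\ell,x_\ell}\operatorname{sgn}(S_i+X_i)\big]=\frac1s\,\mathbb E\big[S_i\operatorname{sgn}(S_i+X_i)\big]\ge\frac{\mathbb E|S_i|}{s}-\frac{2t}{\sqrt s}.
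$$

By (BD), except with probability $\exp(-Nt^2/(2s))$,

$$
m_\ell(x)\ge\frac{\mathbb E|S_i|}{s}-\frac{3t}{\sqrt s}.
$$

If $s=1$, the right side is $1-3t\ge m$. If $s\ge2$, Hölder's inequality gives $\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}(\mathbb ES_i^4)^{-1/2}\ge\sqrt{s/3}$. The right side is then at least $(1/\sqrt3-3/40)/\sqrt s\ge1/(2\sqrt s)\ge m$.

Finally, take a union bound over the $LK$ events (7) and the at most $LK^L$ pairs $(x,\ell)$. Since $1/s\ge m^2$, the failure probability is at most $2LK^L\exp(-t^2m^2N/8)$. ∎

### B.2 Proof of Theorem 4

*Archetypes.* Translate the labels of each layer so that they are symmetric about zero. The equation $x_L=x_1+\dots+x_q$ is unchanged. Each layer has one *graded* neuron for every midpoint $y$ between consecutive labels. In the archetype with label $a$, this neuron takes the value $\operatorname{sgn}(a-y)$. Thus

$$
\sum_y\operatorname{sgn}(a-y)=2a. \tag{8}
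$$

Put $P=4qK^2$. Add $P$ *constant* neurons to each of the first $q$ layers and $qP$ to the last, all equal to $+1$ in every archetype. There are fewer than $2qK$ graded neurons, so $n\le2qP+2qK\le3qP=12q^2K^2$.

*Training list.* A *staircase* is a list of solutions running from the lowest tuple to the highest. Each step raises one of the first $q$ entries by one, in cyclic order, and raises $x_L$ accordingly. There are $q$ staircases, one for each choice of the entry raised first. Let $\mathcal T_0$ be their concatenation, so that $|\mathcal T_0|=q(q(K-1)+1)\le q^2K$.

Obtain $\mathcal T$ by adding $q^2P/2$ copies of the lowest tuple and as many of the highest. Then $q^2P\le|\mathcal T|\le5q^3K^2$, and $\mathcal T$ has at most $q^2K$ distinct tuples.

In $\mathcal T_0$, every label of the last layer occurs $q$ times. In any other layer, every interior label occurs $q^2$ times and each extreme label occurs $q(q+1)/2$ times. The sum $\sum_{x\in\mathcal T}\operatorname{sgn}(x_\ell-y)$ is therefore odd in $y$, and it has constant increments between consecutive midpoints. The added copies cancel in this sum. Hence

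$$
\sum_{x\in\mathcal T}\operatorname{sgn}(x_\ell-y)=
\begin{cases}-2q^2y,&\ell\le q,\\ -2qy,&\ell=L.\end{cases} \tag{9}
$$

*Noiseless fields.* Consider $W_{ij}^{\ell k}=\sum_{x\in\mathcal T}\xi_i^{\ell,x_\ell}\xi_j^{k,x_k}$.

- Between two graded neurons, it differs from $q^2P$ by at most $|\mathcal T_0|$.
- Between a graded and a constant neuron, it is given by (9) and has modulus at most $|\mathcal T_0|$.
- Between two constant neurons, it equals $|\mathcal T|$.

Take $J^{\ell k}=g_{\ell k}W^{\ell k}$ and place the network in any solution $x$. By (8) and (9), the field on the graded neuron $y$ of a layer $\ell\le q$ has main term

$$
2q^2P\Big(x_L-\sum_{k\le q,\,k\ne\ell}x_k\Big)-2q^2y\,\big(qP-(q-1)P\big)=2q^2P\,(x_\ell-y).
$$

In the last layer the main term is

$$
2q^2P\sum_{k\le q}x_k-2qy\cdot qP=2q^2P\,(x_L-y).
$$

In both cases the error is at most $2qK|\mathcal T_0|\le q^2P/2$, while $|x_\ell-y|\ge1/2$. A constant neuron receives at least $|\mathcal T|P\ge q^2P$ from the constant neurons, and at most $q^2P/2$ in modulus from the graded ones. Consequently

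$$
\xi_i^{\ell,x_\ell}h_i^\ell\ge q^2P/2\qquad\text{for every neuron and every solution }x. \tag{10}
$$

*Noisy examples.* Under either protocol, $J_{ij}^{\ell k}$ has mean $g_{\ell k}W_{ij}^{\ell k}$. It depends on $2M|\mathcal T|$ independent entries of the examples, and each of them changes it by at most $2/(Mr^2)$. By (BD), it deviates from its mean by at least $1/4$ with probability at most

$$
2\exp\Big(-\frac{Mr^4}{64|\mathcal T|}\Big)\le\frac{2\varepsilon}{n^2}.
$$

There are at most $n^2/2$ couplings, so with probability at least $1-\varepsilon$ none deviates that much. Every field then changes by at most $n/4\le3qP/4<q^2P/2$. By (10), all $K^{L-1}$ solutions are stable.

No other tuple is stable, because the first $q$ entries determine the fields on the last layer and the archetypes of that layer are distinct. ∎
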